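\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

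\title{Exact Rates of Conforming Mesh Refinement for Linear Advection-Reaction
Equation with a Non-Aligned Jump,\\ and Comparison with the LSNN Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Chen, and Liu observed that their least-squares ReLU neural network (LSNN)
method resolves a jump with far fewer unknowns than adaptive mesh refinement.
This paper determines what conforming finite elements on bisection meshes can
achieve with the same functional. The solution is piecewise smooth with one
smooth interface, and at one interior point of the jump the velocity is assumed
to be parallel to no mesh facet. In $\R^2$, the smallest graph-norm error with
$N$ unknowns has exact order $N^{-(2p-1)/(4p+2)}$ for elements of degree $p$,
and $(\log N/N)^{1/2}$ for $hp$-refinement. On quasi-uniform meshes, the error
of the least-squares solution has exact order $h^{p/(2p+2)}$ in both the graph
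norm and $L^2$. The exact orders are found in every dimension $d\ge2$, and the
adaptive exponent changes form at $d=2p$. The assumptions hold for the
rotating-flow test problem of Cai, Chen, and Liu, whatever the initial mesh.
There, accuracy $\tau$ costs of the order of $\tau^{-6}$ unknowns with the best
adaptive linear elements and $\tau^{-2}\log(1/\tau)$ with the best
$hp$-elements, while a three-layer network needs $O(\tau^{-2})$ parameters.
\end{abstract}

\section{Introduction}

A jump in the inflow data of a linear advection-reaction equation travels along
streamlines into the domain, and the traditional response is adaptive mesh
refinement (AMR) near the resulting interface (see, e.g., \cite{Bu,HRS,LZ}).
Least-squares finite element methods are attractive for this purpose because
the functional supplies a local error indicator. The conforming method was
analyzed for smooth solutions in \cite{BC}, and its convergence for
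discontinuous solutions was proved by De~Sterck, Manteuffel, McCormick, and
Olson \cite{DMMO}. When the jump is not aligned with the mesh, the computations
in \cite{DMMO} show fractional orders that improve slowly with the polynomial
degree. Flux-based formulations were later designed to avoid continuous
approximations of the jump \cite{LZ,Zh}.

Cai, Chen, and Liu \cite{CCL} kept the functional of \cite{BC,DMMO} and replaced
the finite element space by a set of ReLU networks. They showed that a few
neurons resolve a constant jump across a straight or a once-broken line, and
they concluded from experiments that this least-squares neural network (LSNN)
method needs far fewer unknowns than AMR. Upper bounds for networks were
extended to more general interfaces and jumps in \cite{CChL1,CChL2}. To turn
the comparison into a theorem, one also needs a lower bound that holds for all
refined meshes. The only one known to us is the familiar barrier
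$N^{-1/(2d-2)}$ for $L^2$ approximation of a jump with $N$ isotropic,
non-aligned elements in $\R^d$. It makes no use of the equation.

The aim of this paper is to find the true orders. We consider a piecewise
smooth solution with one smooth interface, and conforming elements on the
meshes generated from an initial triangulation by bisection. We assume that at
\emph{one} interior point of the jump the velocity is parallel to none of the
finitely many facet directions of these meshes. The graph-norm error then has
the following exact orders (Theorem~\ref{t:main}):
\[
\begin{array}{ll}
h^{p/(2p+2)} & \text{for degree $p$ and quasi-uniform meshes of size $h$},\\[1mm]
N^{-r(p,d)} & \text{for degree $p$ and the best mesh with $N$ unknowns},\\[1mm]
(\log N/N)^{1/(2d-2)} & \text{for the best mesh and degrees with $N$ unknowns},
\end{array}
\]
where
\begin{equation}\label{rate}
r(p,d)=\frac{2p-1}{(4p+2)(d-1)}\quad\text{if } d\le 2p,
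\qquad
r(p,d)=\frac{p}{2p(d-1)+2d}\quad\text{if } d\ge 2p .
\end{equation}
Thus the best adaptive linear elements converge like $N^{-1/6}$ in the plane
and $N^{-1/10}$ in space, whereas the $L^2$ barrier is $N^{-1/2}$ and
$N^{-1/4}$. The lower bounds concern all functions in the finite element space.
They are therefore independent of the error indicator and of the marking
strategy, and they persist when the interface is known in advance.

The lower bounds rest on a rigidity property. Across a facet that is
transversal to the velocity, the difference of two adjacent polynomial pieces
is determined by their streamline derivatives. If these derivatives are
moderate, the finite element function is close to a \emph{single} polynomial on
most short segments that cross the interface, and a single polynomial cannot
form a sharp step. The same property suggests the optimal meshes. For $d<2p$,
the order $N^{-r(p,d)}$ is attained by smoothing the jump with a spline and
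concentrating the refinement on the $p+1$ surfaces that carry its knots.

For comparison, three-layer networks with $N$ parameters achieve the error
$O(N^{-1/2})$ in every dimension when the solution is piecewise constant and
the interface is a regular level set of a polynomial (Lemma~\ref{l:net}). This
is a simple variant of the constructions in \cite{CCL,CChL1}. For such
problems, under the non-alignment assumption, networks beat bisection with any
fixed degree by a power of $N$. They also beat $hp$-refinement, by at least a
factor $\sqrt{\log N}$ in the plane and by a power of $N$ for $d\ge3$.

Two further ingredients have classical origins. The upper bound on
quasi-uniform meshes is a standard smoothing argument, and its exponent is
familiar from difference schemes of order $p$ with discontinuous data
\cite{BTW}. The $hp$ construction uses fast decreasing polynomials in the
spirit of \cite{IT,ST}. To our knowledge, the lower bounds and the two adaptive
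orders are new.

Section~2 states the problem and the assumptions on the meshes. The lower
bounds are proved in section~3, and meshes that attain them are constructed in
section~4. Section~5 compares the results with the LSNN method on test
problems, and section~6 discusses their scope.

We write $\|\cdot\|_{0,D}$ for the norm of $L^2(D)$ and omit the subscripts
when $D=\Omega$. The ReLU is $\sigma(t)=\max\{0,t\}$, and $H$ is the indicator
function of $(0,\infty)$. Positive constants $c$ and $C$ may depend on the
problem, on its solution, and on the objects $B$, $\kappa$, and $\cT_0$ of
section~2. They may depend on the degree only in statements about a fixed
degree $p$. The notation $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem Formulation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with outward
normal $\mathbf n$. Let $\bbeta\in C^1(\bar\Omega)^d$ and
$\hat\gamma\in C(\bar\Omega)$, and put $v_\bbeta=\bbeta\cdot\nabla v$. We
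consider
\begin{equation}\label{pde}
u_\bbeta+\hat\gamma u=f\ \text{ in }\Omega,\qquad
u=g\ \text{ on }\Gamma_-=\{\bx\in\partial\Omega:\ \bbeta\cdot\mathbf n<0\}.
\end{equation}
As in \cite{CCL}, the space $V_\bbeta=\{v\in L^2(\Omega): v_\bbeta\in
L^2(\Omega)\}$ carries the graph norm
$\gn{v}_\bbeta=(\|v\|^2+\|v_\bbeta\|^2)^{1/2}$, and the least-squares
functional is
\[
\cL(v;\mathbf f)=\|v_\bbeta+\hat\gamma v-f\|^2+\|v-g\|_{-\bbeta}^2,
\qquad
\|v\|_{-\bbeta}^2=\int_{\Gamma_-}|\bbeta\cdot\mathbf n|\,v^2\,ds,
\]
with $\mathbf f=(f,g)$. We assume that there is $\alpha>0$ with
\begin{equation}\label{coer}
\alpha\,\gn{v}_\bbeta^2\le\cL(v;\mathbf 0)
\quad\text{for all piecewise Lipschitz } v\in V_\bbeta .
\end{equation}
Integration by parts gives \eqref{coer} if
$\hat\gamma-\frac12\nabla\cdot\bbeta\ge\gamma_0>0$, the condition used in
\cite{CCL}. It also holds if $\hat\gamma=\nabla\cdot\bbeta=0$ and almost every
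point is reached from $\Gamma_-$ within a time $T$, because integration along
streamlines then gives
$\|v\|^2\le2T\|v\|_{-\bbeta}^2+2T^2\|v_\bbeta\|^2$.

The solution is assumed to have the form
\begin{equation}\label{sol}
u=\hat u+J\chi,\qquad \chi=H(\varphi),\qquad
\hat u,\ J,\ \varphi\in C^\infty(\R^d),
\end{equation}
where $\nabla\varphi\ne\mathbf 0$ on the interface
$\cI=\{\bx\in\bar\Omega:\varphi(\bx)=0\}$ and
\begin{equation}\label{tang}
|\varphi_\bbeta|\le C|\varphi|\ \text{ in }\Omega,\qquad
\operatorname{meas}_{d-1}\{\bx\in\Gamma_-:|\varphi|\le t\}\le Ct
\ \text{ for } t>0 .
\end{equation}
The first condition says that $\bbeta$ is tangent to $\cI$. It implies
$\chi_\bbeta=0$, so $u\in V_\bbeta$ and both $u$ and $u_\bbeta$ are bounded. The
second holds if $\cI$ is nowhere tangent to a facet of $\partial\Omega$. The
jump $J$ need not be constant.

A \emph{mesh} $\cT$ is a finite set of closed convex polytopes, called cells,
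with disjoint interiors and union $\bar\Omega$. A cell $K$ has diameter $h_K$
and is assigned a degree $p_K\ge1$. The number of unknowns is measured by
\[
N=N(\cT,\bp)=\sum_{K\in\cT}p_K^d,\qquad \bp=(p_K)_{K\in\cT}.
\]
Fix a point $\bx_0\in\cI\cap\Omega$ with $J(\bx_0)\ne0$, an open ball
$B\subset\Omega$ centered at $\bx_0$, and $\kappa\ge1$. We call $\cT$
\emph{non-aligned} if the cells that meet $B$ satisfy the following conditions.
\begin{itemize}
\item[(M1)] $K$ has at most $\kappa$ facets and contains a ball of diameter
$h_K/\kappa$.
\item[(M2)] $h_{K'}\le\kappa\,(h_K+|\bx-\bx'|)$ whenever $\bx\in K\cap B$ and
$\bx'\in K'\cap B$.
\item[(M3)] $|\bnu\cdot\bbeta(\bx_0)|\ge1/\kappa$ for the unit normal $\bnu$ of
every facet of $K$.
\end{itemize}
Conditions (M1) and (M2) express shape regularity and grading. Hanging nodes
are allowed. For example, quadtree and octree meshes in which touching cells
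differ by at most one level are non-aligned if no component of $\bbeta(\bx_0)$
vanishes.

Our main example is newest vertex bisection and its extension to $\R^d$
\cite{Ma,Tr}. Let $\cT_0$ be a conforming simplicial mesh whose labeling
satisfies the matching condition of \cite{St}, and let $\bbT$ be the set of its
conforming refinements. We use three known facts.
\begin{itemize}
\item[(B1)] The descendants of the simplices of $\cT_0$ are uniformly shape
regular, and each bisection halves the volume.
\item[(B2)] Their facets have only finitely many normals. Indeed, up to one
affine map for each initial simplex, they are descendants of a Kuhn simplex,
and the facets of those are parallel to hyperplanes $x_i=0$ or $x_i=\pm x_j$.
\item[(B3)] If $\cT$ is obtained from $\cT_0$ in $m$ steps, each of which takes
the smallest conforming refinement that bisects one marked simplex, then
$\#\cT\le\#\cT_0+Cm$ (see \cite{BDD} for $d=2$ and \cite{St} in general).
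\end{itemize}
Every $\cT\in\bbT$ satisfies (M1). It also satisfies (M2). To see this, assign
to each vertex the largest diameter of an adjacent simplex. Touching simplices
have comparable diameters, so the piecewise linear interpolant of these values
has a uniformly bounded gradient and is comparable to $h_K$ on $K$. By (B2),
all meshes in $\bbT$ are therefore non-aligned, with a common $\kappa$, under
the following assumption:
\begin{equation}\label{NA}
\begin{array}{c}
\text{there is $\bx_0\in\cI\cap\Omega$ such that $J(\bx_0)\ne0$ and}\\
\text{$\bnu\cdot\bbeta(\bx_0)\ne0$ for every facet normal $\bnu$ that occurs in
$\bbT$.}
\end{array}
\end{equation}

\begin{remark}\label{r:curved}
Let $d=2$, and suppose that $\cI$ has nonzero curvature at an interior point
where $J\ne0$ and $\bbeta\ne\mathbf 0$. Near this point the tangent of $\cI$,
which is parallel to $\bbeta$, takes infinitely many directions. Hence
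\eqref{NA} holds for every $\cT_0$.
\end{remark}

For $\cT\in\bbT$, let $V(\cT,\bp)$ be the space of continuous functions that
have total degree at most $p_K$ on each $K$. Counting vertex and interior
basis functions shows that $\dim V(\cT,\bp)\asymp N$. The least-squares finite
element solution $u_{\cT,\bp}$ is the minimizer of $\cL(\cdot\,;\mathbf f)$ over
$V(\cT,\bp)$. We write $p$ in place of $\bp$ when all degrees equal $p$.

\section{Lower Bounds}

Throughout this section, $\cT$ is any non-aligned mesh. The function
$v\in V_\bbeta$ coincides on each cell $K$ with a polynomial $v_K$ of degree at
most $p_K$ \emph{in each variable}, so both simplicial and tensor-product
elements are covered. We put
\[
E=\gn{u-v}_\bbeta,\qquad
E_K^2=\|u-v\|_{0,K}^2+\|(u-v)_\bbeta\|_{0,K}^2,\qquad
\mu_K=1+h_K^{-d/2}E_K .
\]

We first fix local coordinates. Shrink $B$ so that $|J|\ge c$ and
$|\bbeta-\bbeta(\bx_0)|\le1/(2\kappa)$ in $B$. After permuting and reflecting
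the axes, $\partial_d\varphi(\bx_0)>0$. Write $\bx=(\by,x_d)$ and
$\bbeta(\bx_0)=(\bb',b_d)$, and call the direction $\be_d$ vertical. Near
$\bx_0$ the interface is the graph of a smooth function $\psi$ over a closed
ball $Y\subset\R^{d-1}$ with center $\by_0$, where $\bx_0=(\by_0,\psi(\by_0))$.
Define
\[
\ell(\by,R)=\{(\by,\psi(\by)+t):|t|\le R\},\qquad
S_R=\bigcup_{\by\in Y}\ell(\by,R).
\]
Choose $Y$ and $R_0\in(0,1]$ so small that $S_{R_0}\subset B$, that $\varphi$
has the sign of $t$ in $S_{R_0}$, and that
\begin{equation}\label{flat}
|\bb'\cdot(\nabla\psi(\by)-\nabla\psi(\by_0))|\le1/(2\kappa)
\quad\text{for }\by\in Y .
\end{equation}
We will often use that the vertical projection of $K$ has measure at most
$h_K^{d-1}$.

\begin{lemma}\label{l:step}
If $R_0$ is small enough, there is $c_0>0$ such that
\[
\int_{\ell(\by,r)}|u-q|^2\,dt\ge c_0\,\frac rn
\]
for all $\by\in Y$, $0<r\le R_0$, $n\ge1$, and all polynomials $q(t)$ of degree
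at most $n$.
\end{lemma}

\begin{proof}
Let $L_k$ be the Legendre polynomials. For odd $k$, the coefficient of $L_k$ in
the expansion of $\operatorname{sign}t$ on $(-1,1)$ is
$a_k=L_{k-1}(0)-L_{k+1}(0)$. Since $L_{2m}(0)=(-1)^m4^{-m}\binom{2m}{m}$, we
have $a_k^2\ge c/k$, and hence
$\sum_{k>n,\,k\text{ odd}}2a_k^2/(2k+1)\ge c/n$. By scaling, the distance in
$L^2(-r,r)$ from $H$ to the polynomials of degree at most $n$ is at least
$c(r/n)^{1/2}$.

On $\ell(\by,r)$, the function $u-J(\by,\psi(\by))H(t)$ is Lipschitz, uniformly
in $\by$. By Jackson's theorem \cite{DL}, it is uniformly within $Cr/n$ of a
polynomial of degree at most $n$. Therefore
\[
\|u-q\|_{0,\ell(\by,r)}\ge c(r/n)^{1/2}-Cr^{3/2}/n\ge(c-CR_0)(r/n)^{1/2},
\]
and it suffices to take $R_0\le c/(2C)$.
\end{proof}

We need a crude inverse inequality. Let $K$ satisfy (M1), let $q$ have total
degree at most $dn$ with $n\ge1$, and let $a\ge0$ be fixed. Then
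\begin{equation}\label{inv}
\sup_{\dist(\bx,K)\le ah_K}\big(|q(\bx)|+h_K|\nabla q(\bx)|\big)
\le C^{n}h_K^{-d/2}\|q\|_{0,K},\qquad C=C(a,\kappa,d).
\end{equation}
This follows from Nikolskii's inequality on a cube inscribed in $K$, Markov's
inequality, and Chebyshev's bound for univariate polynomials of degree at most
$m$ (see \cite{DL}):
\begin{equation}\label{cheb}
\max_{|t|\le R}|q(t)|\le(2R/r)^m\max_{|t|\le r}|q(t)|,\qquad R\ge r>0.
\end{equation}

The next lemma is the rigidity property described in the introduction.

\begin{lemma}\label{l:rigid}
For almost every $\by\in Y$ and every $R\in(0,R_0]$, the following holds. Let
$K_1,\dots,K_m$ be the cells whose interiors meet $\ell(\by,R)$, listed in
order, and let $n_i=\max\{p_{K_i},p_{K_{i+1}}\}$. Then $v$ is continuous along
$\ell(\by,R)$, and for each $k\in\{1,\dots,m\}$,
\begin{equation}\label{rigid}
\max_{\ell(\by,R)}|v-v_{K_k}|\le
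R\sum_{i=1}^{m-1}C^{n_i}\Big(1+\frac R{h_{K_i}}\Big)^{n_i-1}
(\mu_{K_i}+\mu_{K_{i+1}}).
\end{equation}
\end{lemma}

\begin{proof}
Discard the null set of those $\by$ whose vertical line meets a face of
dimension at most $d-2$ or lies in the hyperplane of a facet. Let $\bz$ be the
point at which the segment passes from $K=K_i$ to $K'=K_{i+1}$. By (M2),
$h_K\asymp h_{K'}$. Near $\bz$ the two cells coincide with half-spaces that have
disjoint interiors, so they are bounded there by the same hyperplane $\cP$. Its
unit normal $\bnu$ satisfies $|\bnu\cdot\bbeta|\ge1/(2\kappa)$ in $B$. Since
$v_\bbeta\in L^2(\Omega)$, the function $v$ has no jump across $\cP$ near $\bz$.
Thus the polynomial $D=v_K-v_{K'}$ vanishes on all of $\cP$.

Freeze the velocity at $\bb=\bbeta(\bz)$. We have $|\bb-\bbeta|\le Ch_K$ on $K$.
By \eqref{inv} and the boundedness of $u$ and $u_\bbeta$,
\[
\|\bb\cdot\nabla v_K\|_{0,K}
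\le\|v_\bbeta\|_{0,K}+Ch_K\|\nabla v_K\|_{0,K}
\le\|v_\bbeta\|_{0,K}+C^{p_K}\|v\|_{0,K}
\le C^{p_K}h_K^{d/2}\mu_K .
\]
The same holds for $K'$. Applying \eqref{inv} to the polynomials
$\bb\cdot\nabla v_K$ and $\bb\cdot\nabla v_{K'}$ gives
\begin{equation}\label{bD}
|\bb\cdot\nabla D(\bx)|\le C^{n_i}(\mu_K+\mu_{K'})
\quad\text{for }|\bx-\bz|\le(1+2\kappa|\bb|)h_K .
\end{equation}

Let $\lambda=(\bnu\cdot\be_d)/(\bnu\cdot\bb)$, so that $|\lambda|\le2\kappa$.
The point $\bz+t\be_d-\lambda t\bb$ lies on $\cP$, and hence
\[
D(\bz+t\be_d)=\int_0^{\lambda t}(\bb\cdot\nabla D)(\bz+t\be_d-s\bb)\,ds .
\]
The quotient $D(\bz+t\be_d)/t$ is a polynomial in $t$ of degree at most
$n_i-1$. By \eqref{bD}, it is bounded by $C^{n_i}(\mu_K+\mu_{K'})$ for
$|t|\le h_K$. Using \eqref{cheb} when $2R>h_K$, we obtain
\[
\max_{|t|\le2R}|D(\bz+t\be_d)|
\le R\,C^{n_i}(1+R/h_K)^{n_i-1}(\mu_K+\mu_{K'}).
\]
This range of $t$ covers $\ell(\by,R)$. On the part of the segment in $K_j$, the
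difference $v-v_{K_k}=v_{K_j}-v_{K_k}$ is a telescoping sum of such polynomials
$D$, which proves \eqref{rigid}.
\end{proof}

Since $u$ jumps on every segment $\ell(\by,R_0)$, the lemma implies in
particular that $\|u-v\|>0$.

\subsection{Elements of fixed degree}

\begin{lemma}\label{l:key}
Let $p_K=p$ for all $K$, let $E\le1$, and put
\[
R=\frac{16p}{c_0|Y|}\,\|u-v\|^2,\qquad
h_*=\Big(\frac{|Y|}{4N}\Big)^{1/(d-1)}.
\]
There are constants $R_1\in(0,R_0]$ and $c>0$ such that, if $R\le R_1$, then
\begin{equation}\label{key}
R^{2p}E^2\sum_{K\in\cT_*}h_K^{d-2p}\ge c,
\qquad
\cT_*=\{K\in\cT:\ K\cap S_R\ne\emptyset,\ h_*\le h_K\le R\}.
\end{equation}
Moreover, $\sum_{K\in\cT_*}h_K^d\le CR$.
\end{lemma}

\begin{proof}
All sums in this proof run over cells that meet $S_R$. For $r\ge R$, those with
$h_K\le r$ lie within distance $2r$ of the graph $S_0$. By (M1),
\begin{equation}\label{vol}
\sum_{h_K\le r}h_K^d\le Cr\qquad(r\ge R),
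\end{equation}
which contains the last assertion.

The projections of the cells with $h_K<h_*$ have total measure at most
$Nh_*^{d-1}=|Y|/4$. By the choice of $R$, the set of $\by$ with
$\int_{\ell(\by,R)}|u-v|^2>c_0R/(4p)$ also has measure at most $|Y|/4$. For
almost every other $\by\in Y$, Lemma~\ref{l:step} with $q=v_{K_1}$ yields
\[
(c_0R/p)^{1/2}\le\tfrac12(c_0R/p)^{1/2}
+(2R)^{1/2}\max_{\ell(\by,R)}|v-v_{K_1}| .
\]
So the maximum is at least $c$. Since consecutive cells have comparable
diameters, Lemma~\ref{l:rigid} gives
$c\le R\sum_{i=1}^m(1+R/h_{K_i})^{p-1}\mu_{K_i}$. We integrate over these $\by$,
which form a set of measure at least $|Y|/2$. With
$\eta_K=h_K^{d/2}\mu_K=h_K^{d/2}+E_K$, the result is
\begin{equation}\label{split}
c\le R^p\sum_{K\in\cT_*}h_K^{d/2-p}\eta_K+R\sum_{h_K>R}h_K^{d/2-1}\eta_K .
\end{equation}

A dyadic decomposition and \eqref{vol} show that
$\sum_{h_K>R}h_K^{d-2}\le C/R$. Also $\sum\eta_K^2\le C|\Omega|+2E^2\le C$. By
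the Cauchy--Schwarz inequality, the last term of \eqref{split} is at most
$CR^{1/2}$, and it is absorbed by the left side if $R_1$ is small. Finally,
$\sum_{K\in\cT_*}\eta_K^2\le C(R+E^2)\le CE^2$. A second application of the
Cauchy--Schwarz inequality gives \eqref{key}.
\end{proof}

\begin{theorem}\label{t:h}
Let $\cT$ be non-aligned, let $p_K=p$ for all $K$, and let
$\gn{u-v}_\bbeta\le1$. Denote by $h_{\min}$ the smallest diameter of a cell that
meets $B$. Then
\begin{align}
\|u-v\|^{2p+1}\,\gn{u-v}_\bbeta&\ge c\,h_{\min}^{p},\label{low1}\\
\|u-v\|^{2p}\,\gn{u-v}_\bbeta&\ge c\,N^{-(2p-1)/(2d-2)}
&&\text{if }d\le2p,\label{low2}\\
\|u-v\|^{2p+1-2p/d}\,\gn{u-v}_\bbeta&\ge c\,N^{-p/d}
&&\text{if }d\ge2p.\label{low3}
\end{align}
Consequently, and without the restriction $\gn{u-v}_\bbeta\le1$,
\begin{equation}\label{low4}
\gn{u-v}_\bbeta\ge c\,\max\big\{h_{\min}^{p/(2p+2)},\ N^{-r(p,d)}\big\}.
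\end{equation}
\end{theorem}

\begin{proof}
Let $R$ be as in Lemma~\ref{l:key}. If $R>R_1$, then $E\ge\|u-v\|\ge c$, and all
the inequalities hold. Otherwise we bound the sum $\Sigma$ in \eqref{key} in
three ways. In all cases,
$\Sigma\le h_{\min}^{-2p}\sum_{\cT_*}h_K^d\le CRh_{\min}^{-2p}$. If $d\le2p$,
then
\[
\Sigma\le Nh_*^{d-2p}\le CN^{(2p-1)/(d-1)} .
\]
If $d\ge2p$, H\"older's inequality gives
\[
\Sigma\le\Big(\sum_{K\in\cT_*}h_K^d\Big)^{1-2p/d}N^{2p/d}
\le CR^{1-2p/d}N^{2p/d}.
\]
Since $R=C\|u-v\|^2$, inserting these bounds into \eqref{key} and taking square
roots proves \eqref{low1}--\eqref{low3}. Inequality \eqref{low4} follows from
$\|u-v\|\le E$ if $E\le1$, and it is trivial if $E>1$.
\end{proof}

\subsection{Elements of variable degree}

A polynomial of high degree has a finer resolution near the boundary of a cell
than in its middle. We therefore show first that most of the interface stays
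away from the cell boundaries.

\begin{lemma}\label{l:inner}
There is $\theta>0$ with $\theta\diam\Omega\le R_0$ such that, for all
$\by\in Y$ outside a set of measure at most $|Y|/8$, some cell $K$ contains
$\ell(\by,\theta h_K)$ in its interior.
\end{lemma}

\begin{proof}
Write $\Psi(\by)=(\by,\psi(\by))$. We claim that
\begin{equation}\label{area}
\sum_{K\cap S_0\ne\emptyset}h_K^{d-1}\le C .
\end{equation}
For each cell in this sum, choose $\bx_K\in K\cap S_0$ and let
$Y_K=\{\by\in Y:|\Psi(\by)-\bx_K|\le h_K/(2\kappa)\}$. Then
$|Y_K|\ge ch_K^{d-1}$. If $\by\in Y_K$ and $\Psi(\by)\in K'$, then (M2), used in
both directions, gives $h_{K'}/(2\kappa)\le h_K\le2\kappa h_{K'}$. Thus all
cells $K$ with $\by\in Y_K$ have diameter comparable to $h_{K'}$ and lie within
distance $Ch_{K'}$ of $\Psi(\by)$. By (M1), there are at most $C$ of them. The
sets $Y_K$ therefore have bounded overlap, which proves \eqref{area}.

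Now let $\Psi(\by)\in K$, and suppose that $\ell(\by,\theta h_K)$ is not in the
interior of $K$. Then $|G(\by)-s|\le\theta h_K$, where $\bnu\cdot\bx=s$ is the
hyperplane of some facet of $K$ and $G=\bnu\cdot\Psi$. The velocity is tangent
to the interface, so $b_d=\bb'\cdot\nabla\psi(\by_0)$. By (M3) and \eqref{flat},
\[
|\bb'\cdot\nabla G|
=\big|\bnu\cdot\bbeta(\bx_0)
+\nu_d\,\bb'\cdot(\nabla\psi-\nabla\psi(\by_0))\big|\ge1/(2\kappa)
\quad\text{in }Y.
\]
On each line parallel to $\bb'$, the points of $Y$ with $|G-s|\le\theta h_K$
therefore form a set of length at most $C\theta h_K$. By Fubini's theorem and
the bound on the number of facets, the exceptional $\by$ associated with $K$
have measure at most $C\theta h_K^{d-1}$. Summing with \eqref{area} and taking
$\theta$ small finishes the proof.
\end{proof}

\begin{theorem}\label{t:hp}
Let $\cT$ be non-aligned, let the degrees $p_K\ge1$ be arbitrary, and let
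$N\ge2$. If $\gn{u-v}_\bbeta\le1$, then
\begin{equation}\label{lowhp}
\|u-v\|\ge c\,\Big(\frac{\log N}N\Big)^{1/(2d-2)} .
\end{equation}
In particular, $\gn{u-v}_\bbeta\ge c\,(\log N/N)^{1/(2d-2)}$ holds without
restriction.
\end{theorem}

\begin{proof}
Let $\eps=\|u-v\|^2$ and $\Lambda=\max\{1,N\eps^{d-1}\}$. We may assume that
$\eps$ is smaller than any given constant. The goal is to show that
\begin{equation}\label{goal}
\Lambda\ge c\log(1/\eps),
\end{equation}
and for this we may assume that $\Lambda\le\log(1/\eps)$.

\emph{Step 1: choice of a segment.} Let $\cT(\by)$ be the set of cells that meet
$\ell(\by,R_0)$, and let $C_1=8/|Y|$. Consider the inequalities
\begin{equation}\label{good}
\int_{\ell(\by,R_0)}|u-v|^2\le C_1\eps,\qquad
\sum_{K\in\cT(\by)}\frac{p_K^d}{h_K^{d-1}}\le\frac{C_1\Lambda}{\eps^{d-1}},
\qquad
\sum_{K\in\cT(\by)}\frac{E_K^2}{h_K^{d-1}}\le C_1 .
\end{equation}
The integrals of their left sides over $Y$ are at most $\eps$, $N$, and $1$.
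Hence each inequality fails on a set of measure at most $|Y|/8$. Fix $\by$ that
satisfies \eqref{good} and the conclusions of Lemmas~\ref{l:rigid}
and~\ref{l:inner}.

\emph{Step 2: the central cell.} Let $K_0$ be the cell given by
Lemma~\ref{l:inner}, with diameter $h_0$ and degree $p_0$.
Lemma~\ref{l:step} with $r=\theta h_0$ gives $c_0\theta h_0/p_0\le C_1\eps$, so
$h_0\le C\eps p_0$. The second inequality in \eqref{good} then gives
$p_0^d\le C\Lambda p_0^{d-1}$. Hence
\[
p_0\le C_2\Lambda,\qquad h_0\le C\eps\Lambda .
\]
Put $R=(4C_1C_2/c_0)\,\eps\Lambda$, which is at most $R_0$ for small $\eps$. By
Lemma~\ref{l:step}, $\int_{\ell(\by,R)}|u-v_{K_0}|^2\ge4C_1\eps$. Together with
the first inequality in \eqref{good}, this implies
\begin{equation}\label{far}
\max_{\ell(\by,R)}|v-v_{K_0}|\ge\Big(\frac{C_1\eps}{2R}\Big)^{1/2}
= c\,\Lambda^{-1/2}.
\end{equation}

\emph{Step 3: the other cells.} Let $K$ be one of the $m$ cells whose interiors
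meet $\ell(\by,R)$. By (M2), $h_K\le\kappa(h_0+R)\le C\eps\Lambda$. The second
inequality in \eqref{good} now shows that $m\le C\Lambda^d$ and
\[
\Big(\frac{p_K}\Lambda\Big)^d\le C_1\Big(\frac{h_K}{\eps\Lambda}\Big)^{d-1}\le C .
\]
Thus $\Lambda/p_K\ge c$ and $R/h_K\le C(\Lambda/p_K)^{d/(d-1)}$. As
$d/(d-1)\le2$, it follows that
\begin{equation}\label{ratio}
1+R/h_K\le(C\Lambda/p_K)^2 .
\end{equation}
In particular $1/h_K\le C\Lambda/\eps$, and the third inequality in
\eqref{good} gives $\mu_K\le C(\Lambda/\eps)^{1/2}$.

Consecutive cells have comparable diameters, so in each term of \eqref{rigid}
we may apply \eqref{ratio} to the cell of larger degree. Since
$(x/n)^n\le e^x$ for $x\ge0$,
\[
C^{n_i}(1+R/h_{K_i})^{n_i-1}\le(C_3\Lambda/n_i)^{2n_i}\le e^{2C_3\Lambda}.
\]
Lemma~\ref{l:rigid} therefore gives
\[
\max_{\ell(\by,R)}|v-v_{K_0}|
\le C\,\eps\Lambda\cdot\Lambda^d\cdot e^{2C_3\Lambda}\cdot(\Lambda/\eps)^{1/2}
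\le\eps^{1/2}e^{C\Lambda}.
\]
Comparison with \eqref{far} yields $\eps^{-1/2}\le e^{C\Lambda}$, which is
\eqref{goal}.

\emph{Step 4: conclusion.} For small $\eps$, \eqref{goal} forces $\Lambda>1$, so
$N\eps^{d-1}\ge c\log(1/\eps)$. If $\eps^{d-1}\le N^{-1/2}$, then
$\log(1/\eps)\ge c\log N$, and \eqref{lowhp} follows. If
$\eps^{d-1}>N^{-1/2}$, it follows from $N^{-1/2}\ge\log N/N$.
\end{proof}

\section{Construction of Optimal Meshes}

This section shows that the lower bounds are attained in $\bbT$. To control the
functional without a trace inequality, we estimate
\[
\cE(v)^2=\gn{u-v}_\bbeta^2+\|u-v\|_{-\bbeta}^2 ,
\qquad\text{noting that}\qquad \cL(v;\mathbf f)\le C\,\cE(v)^2 .
\]
Because $\nabla\varphi\ne\mathbf 0$ on $\cI$, for all small $|s|$, all $t>0$,
and fixed $k>1$ we have
\begin{equation}\label{coarea}
|\{\bx\in\Omega:|\varphi-s|\le t\}|\le Ct,\qquad
\int_\Omega(t+|\varphi-s|)^{-k}\,d\bx\le Ct^{1-k}.
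\end{equation}
The second bound follows from the first by a dyadic decomposition. By
\eqref{tang}, both also hold on $\Gamma_-$ for $s=0$. We put
$c_\varphi=1/\max\{1,\max_{\bar\Omega}|\nabla\varphi|\}$. The Lagrange
interpolation operator $\Pi_p$ of fixed degree $p$ satisfies (see \cite{Ci})
\begin{equation}\label{interp}
\|w-\Pi_pw\|_{L^\infty(K)}+h_K\|\nabla(w-\Pi_pw)\|_{L^\infty(K)}
\le Ch_K^k\,|w|_{W^{k,\infty}(K)},\qquad1\le k\le p+1 .
\end{equation}

\begin{lemma}\label{l:mesh}
Let $\rho:\bar\Omega\to(0,1]$ be $1$-Lipschitz on each simplex of $\cT_0$. Then
there is $\cT\in\bbT$ with $h_K\le\min_K\rho$ for all $K\in\cT$ and
$\#\cT\le C\int_\Omega\rho^{-d}\,d\bx$.
\end{lemma}

\begin{proof}
Call a simplex of $\cT_0$, or a descendant of one, \emph{large} if
$h_K>\min_K\rho$. On a large simplex $\rho\le2h_K$, so $|K|\ge c\rho(\bx)^d$ for
all $\bx\in K$. For almost every $\bx$, the simplices that contain $\bx$ form a
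chain with halving volumes. The number of large simplices is therefore
\[
\int_\Omega\ \sum_{K\text{ large},\ K\ni\bx}|K|^{-1}\,d\bx
\le C\int_\Omega\rho^{-d}\,d\bx .
\]
Starting from $\cT_0$, mark and refine a large simplex as long as the current
mesh contains one. No simplex is marked twice, so (B3) gives the result.
\end{proof}

\subsection{Elements of fixed degree}

For $k\ge1$, let
\[
w_k(t)=\frac1{k!}\sum_{i=0}^k(-1)^i\binom ki\sigma(t-i)^k
\]
be the integral of the cardinal B-spline of order $k$. It belongs to
$W^{k,\infty}(\R)$ and is a polynomial of degree at most $k$ between consecutive
knots $0,1,\dots,k$. It equals $0$ for $t\le0$ and $1$ for $t\ge k$. The function
$w_1$ is the two-neuron ramp used in \cite{CCL}. For small $\eps>0$, define
\[
u_{\eps,k}=\hat u+J\,w_k(\varphi/\eps).
\]
The difference $u-u_{\eps,k}$ vanishes outside the layer
$\{0\le\varphi\le k\eps\}$. In the layer it is bounded, and so is its streamline
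derivative, because $|\varphi_\bbeta|/\eps\le C$ there by \eqref{tang}. Hence
\begin{equation}\label{smooth}
\cE(u_{\eps,k})^2\le C\eps,\qquad
\|u_{\eps,k}\|_{W^{k,\infty}(\Omega)}\le C\eps^{-k}.
\end{equation}

\begin{lemma}\label{l:uph}
Fix $p\ge1$. For all small $\eps>0$, there is $v\in V(\cT,p)$ with
$\cE(v)^2\le C\eps$ on each of the following meshes $\cT\in\bbT$:
\begin{itemize}
\item[\rm(a)] every mesh with $\max_Kh_K\le\eps^{1+1/p}$;
\item[\rm(b)] some mesh with $\#\cT\le C\eps^{-(d-1)-d/p}$;
\item[\rm(c)] some mesh with $\#\cT\le C\eps^{-(d-1)(2p+1)/(2p-1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a) and (b), put $h=\eps^{1+1/p}$ and $v=\Pi_pu_{\eps,p+1}$. In case (b),
take the mesh of Lemma~\ref{l:mesh} for
\[
\rho=\min\big\{\eps^{1/(2p)},\ h+c_\varphi\dist(\varphi,[0,(p+1)\eps])\big\}.
\]
By \eqref{coarea},
$\#\cT\le C(\eps^{-d/(2p)}+\eps h^{-d}+h^{1-d})\le C\eps h^{-d}$, as required.
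In both cases, a simplex that meets the layer has $h_K\le h$ and lies in
$\{|\varphi|\le C\eps\}$. By \eqref{interp} and \eqref{smooth}, the
interpolation error in $W^{1,\infty}(K)$ is at most $Ch^p\eps^{-p-1}=C$. On any
other simplex, $u_{\eps,p+1}$ equals $\hat u$ or $\hat u+J$, and this error is
at most $Ch_K^p\le C\sqrt\eps$. Integrating over $\Omega$ and $\Gamma_-$ and
using \eqref{smooth} gives $\cE(v)^2\le C\eps$.

For (c), put $h=\eps^{(2p+1)/(2p-1)}\le\eps$ and $v=\Pi_pu_{\eps,p}$, and take
the mesh of Lemma~\ref{l:mesh} for
\[
\rho=\min\big\{\eps^{1/(2p)},\ h+c_\varphi\min_{0\le i\le p}|\varphi-i\eps|\big\}.
\]
By \eqref{coarea}, $\#\cT\le C(\eps^{-d/(2p)}+h^{1-d})\le Ch^{1-d}$, as
required. Let $e=u_{\eps,p}-v$. There are three kinds of simplices.

If $K$ meets one of the knot surfaces $\{\varphi=i\eps\}$, $0\le i\le p$, then
$h_K\le h$. By \eqref{interp} with $k=p$, we have $|e|\le C$ and
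$|\nabla e|\le Ch^{p-1}\eps^{-p}$ on $K$. These simplices have total volume at
most $Ch$ by \eqref{coarea}. Their contribution to $\|\nabla e\|^2$ is thus at
most $Ch^{2p-1}\eps^{-2p}=C\eps$.

If $K$ lies strictly between two consecutive knot surfaces, then
$h_K\le2\eps$. There $w_p^{(p+1)}(\varphi/\eps)=0$, so the chain rule gives
$|u_{\eps,p}|_{W^{p+1,\infty}(K)}\le C\eps^{-p}$. Hence $|e|+|\nabla e|\le C$ on
$K$. These simplices have total volume at most $C\eps$.

On the remaining simplices, $|e|+|\nabla e|\le Ch_K^p\le C\sqrt\eps$. Those of
the first two kinds lie in $\{|\varphi|\le C\eps\}$, so we also have
$\|e\|^2+\|e\|_{-\bbeta}^2\le C\eps$. With \eqref{smooth}, this proves (c).
\end{proof}

The count in (c) has a smaller order than the count in (b) exactly when $d<2p$.
In every case, the smaller of the two is $C\eps^{-1/(2r(p,d))}$.

\subsection{Elements of variable degree}

Here the transition layer is placed inside simplices that are wider than the
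layer by a logarithmic factor. The profile is the integral of a Jackson-type
kernel multiplied by a Landau kernel.

\begin{lemma}\label{l:poly}
Let $M\ge1$ be an integer. For every odd $n\ge1$ there is a polynomial $P$ of
degree at most $(2M+4)n$ such that, for $|t|\le1$ and with $C=C(M)$,
\[
0\le P'(t)\le\frac{Cn\,e^{-Mnt^2}}{(1+n|t|)^4},\qquad
|P(t)-H(t)|\le\frac{C\,e^{-Mnt^2}}{(1+n|t|)^3}.
\]
\end{lemma}

\begin{proof}
For odd $n$, the function $\sin(n\arcsin t)$ is an odd polynomial of degree $n$.
Its modulus is at most $\min\{1,n|t|\}$ on $[-1,1]$, and at least $2n|t|/\pi$
for $|t|\le1/n$. Hence the polynomial
\[
Q(t)=\Big(\frac{\sin(n\arcsin t)}{nt}\Big)^4(1-t^2)^{Mn}
\]
satisfies $0\le Q\le16(1+n|t|)^{-4}e^{-Mnt^2}$ on $[-1,1]$, and
$Q\ge(2/\pi)^4(3/4)^M$ for $|t|\le1/(2n)$. So $\int_{-1}^1Q\ge c/n$. The
polynomial $P(t)=\int_{-1}^tQ\big/\int_{-1}^1Q$ satisfies the first estimate.
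The second follows by integrating $P'$ from $t$ to the nearer endpoint.
\end{proof}

\begin{lemma}\label{l:uphp}
For all small $\eps>0$, there are $\cT\in\bbT$, a degree $p\le C\log(1/\eps)$,
and $v\in V(\cT,p)$ such that
\[
\cE(v)^2\le C\eps,\qquad N(\cT,p)\le C\eps^{1-d}\log(1/\eps).
\]
\end{lemma}

\begin{proof}
Let $n$ be the smallest odd integer with $e^{-n}\le\eps^d$, and put $h=n\eps$.
Take the mesh of Lemma~\ref{l:mesh} for
$\rho=\min\{\eps^{1/4},h+c_\varphi|\varphi|\}$. For small $\eps$,
\[
\#\cT\le C(\eps^{-d/4}+h^{1-d})\le Ch^{1-d}.
\]
Let $\cT_1$ be the set of simplices that meet $\{|\varphi|\le2h\}$, and let
$\cT_2\supset\cT_1$ be the set of those that share a vertex with a member of
$\cT_1$. On the simplices of $\cT_1$, and then on those of $\cT_2$, we have
$h_K\le Ch$ and $|\varphi|\le Ch$. Therefore $\varphi_h=\Pi_2\varphi$ satisfies
\begin{equation}\label{phih}
|\varphi-\varphi_h|+|\nabla(\varphi-\varphi_h)|\le Ch^2\le\eps,\qquad
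|\varphi_h|\le bh\qquad\text{on the simplices of }\cT_2,
\end{equation}
where $b\ge1$ is an integer independent of $\eps$.

Let $\zeta\in V(\cT,1)$ equal $1$ at the vertices of the simplices of $\cT_1$
and $0$ at all other vertices. With $P$ from Lemma~\ref{l:poly} for $M=b^2$,
define
\[
\chi_h=(1-\zeta)\chi+\zeta\,P\Big(\frac{\varphi_h}{bh}\Big),\qquad
v=\Pi_2\hat u+(\Pi_2J)\,\chi_h .
\]
We have $\zeta=1$ on the simplices of $\cT_1$, and $\chi$ is constant on every
other simplex. Hence $\chi_h$ is continuous and piecewise polynomial, and
$v\in V(\cT,p)$ with $p\le Cn$. It follows that
$N\le Cn^dh^{1-d}=Cn\eps^{1-d}$.

On the simplices of $\cT_1$, the argument $t=\varphi_h/(bh)$ satisfies
$n|t|=|\varphi_h|/(b\eps)$. By \eqref{phih}, $\varphi_h$ and $\varphi$ have the
same sign where $|\varphi|>\eps$. By \eqref{tang} and \eqref{phih},
$|(\varphi_h)_\bbeta|\le C(|\varphi|+\eps)$. Lemma~\ref{l:poly} thus gives
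\[
|\chi-\chi_h|+|(\chi_h)_\bbeta|\le C(1+|\varphi|/\eps)^{-3}.
\]
By \eqref{coarea}, the square of the right side has integral at most $C\eps$
over $\Omega$ and over $\Gamma_-$.

On the simplices of $\cT_2\setminus\cT_1$, we have $|t|\ge1/b$, and $t$ has the
sign of $\varphi$. So $|P(t)-\chi|+|P'(t)|\le Ce^{-n}\le C\eps^d$, and
\[
|\chi-\chi_h|\le C\eps^d,\qquad
|\nabla\chi_h|\le C\eps^d(|\nabla\zeta|+h^{-1}).
\]
Since $\|\nabla\zeta\|^2\le C\sum_Kh_K^{d-2}\le C\,\#\cT\le C\eps^{1-d}$ and
$h\ge\eps$, the squares of these bounds also have integrals at most $C\eps$.
Outside $\cT_2$, $\chi_h=\chi$. We have shown that
$\gn{\chi-\chi_h}_\bbeta^2+\|\chi-\chi_h\|_{-\bbeta}^2\le C\eps$.

Finally,
\[
u-v=(\hat u-\Pi_2\hat u)+(J-\Pi_2J)\chi+(\Pi_2J)(\chi-\chi_h).
\]
Both interpolation errors are at most $C\max_Kh_K^2\le C\sqrt\eps$ in
$W^{1,\infty}(\Omega)$. As $\chi_\bbeta=0$, we conclude that
$\cE(v)^2\le C\eps$.
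\end{proof}

\subsection{Exact orders of convergence}

\begin{theorem}\label{t:main}
Let the solution $u$ of \eqref{pde} satisfy \eqref{sol} and \eqref{tang}. Assume
the coercivity \eqref{coer} and the non-alignment condition \eqref{NA}. Then the
following hold for all small $h$ and all large $N$.
\begin{itemize}
\item[\rm(a)] For fixed $p$ and any family of meshes $\cT\in\bbT$ with
$h_K\asymp h$ for all $K$,
\[
\|u-u_{\cT,p}\|\asymp\gn{u-u_{\cT,p}}_\bbeta
\asymp\cL(u_{\cT,p};\mathbf f)^{1/2}\asymp h^{p/(2p+2)} .
\]
\item[\rm(b)] For fixed $p$, with $r(p,d)$ given by \eqref{rate},
\[
\min_{\cT\in\bbT,\ N(\cT,p)\le N}\gn{u-u_{\cT,p}}_\bbeta\asymp N^{-r(p,d)} .
\]
\item[\rm(c)] If the mesh and the degrees are both free,
\[
\min_{\cT\in\bbT,\ \bp,\ N(\cT,\bp)\le N}\gn{u-u_{\cT,\bp}}_\bbeta
\asymp\Big(\frac{\log N}N\Big)^{1/(2d-2)} .
\]
\end{itemize}
The errors of best approximation in the graph norm have the same orders. For
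any sequence of discretizations that attains the order in {\rm(b)} or {\rm(c)},
the $L^2$ error has that exact order as well.
\end{theorem}

\begin{proof}
For every $v\in V(\cT,\bp)$, \eqref{coer} gives
\[
\alpha\,\gn{u-u_{\cT,\bp}}_\bbeta^2\le\cL(u_{\cT,\bp};\mathbf f)
\le\cL(v;\mathbf f)\le C\,\cE(v)^2 .
\]
The upper bounds in (a) follow from Lemma~\ref{l:uph}(a) with
$\eps=(\max_Kh_K)^{p/(p+1)}$. For (b), use the smaller of the two counts in
Lemma~\ref{l:uph}(b),(c) with $\eps=AN^{-2r(p,d)}$. For (c), use
Lemma~\ref{l:uphp} with $\eps=A(\log N/N)^{1/(d-1)}$. In both cases the number
of unknowns is at most $N$ if the constant $A$ is large.

By \eqref{NA}, all meshes in $\bbT$ are non-aligned. The lower bounds in the
graph norm follow from Theorems~\ref{t:h} and~\ref{t:hp}, and they apply to
every function in the finite element space. The $L^2$ lower bounds follow from
\eqref{lowhp} in case (c). In cases (a) and (b), they follow by inserting the
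upper bound for the graph norm into \eqref{low1}, \eqref{low2}, or
\eqref{low3}.
\end{proof}

\section{Comparison with the LSNN Method}

Following \cite{CCL}, a three-layer network $d$-$n_1$-$n_2$-$1$ has two hidden
ReLU layers with $n_1$ and $n_2$ neurons. Its number of parameters is
$(d+1)n_1+(n_1+1)n_2+n_2+1$. The idea of placing a ramp across a piecewise
linear approximation of the interface is taken from \cite{CCL,CChL1}. We include
the short proof of the form that we need.

\begin{lemma}\label{l:net}
Let $u$ satisfy \eqref{sol} and \eqref{tang} with constant $\hat u$ and $J$.
Suppose that $\varphi(\bx)=\sum_{i=1}^m\varphi_i(\bxi_i\cdot\bx)$ with smooth
$\varphi_i$, which is the case for every polynomial $\varphi$. Then for each
$n\ge1$ there is a $d$-$mn$-$2$-$1$ network $v$ with $\cE(v)^2\le C/n$.
\end{lemma}

\begin{proof}
Put $\eps=1/n$. Interpolate $\varphi_i$ linearly on $n$ equal subintervals of
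the range of $\bxi_i\cdot\bx$ over $\bar\Omega$. The interpolant is a constant
plus a combination of $n$ ReLUs. The sum $\tilde\varphi$ of the resulting ridge
functions satisfies
$\|\varphi-\tilde\varphi\|_{W^{1,\infty}(\Omega)}\le C\eps$. Let
\[
v=\hat u+J\big(\sigma(\tilde\varphi/\eps)-\sigma(\tilde\varphi/\eps-1)\big).
\]
Then $v=u$ outside $\{|\varphi|\le C\eps\}$. Inside this set, $|u-v|\le|J|$ and
$|v_\bbeta|\le|J|\,|\tilde\varphi_\bbeta|/\eps\le C$ by \eqref{tang}. The claim
follows from \eqref{coarea}.
\end{proof}

This network has $O(n)$ parameters. By \eqref{coer}, every network of the same
structure whose functional is within $1/n$ of the infimum has graph-norm error
$O(n^{-1/2})$. Accuracy $\tau$ therefore costs $O(\tau^{-2})$ parameters in every
dimension. If \eqref{NA} holds, $hp$-refinement in $\bbT$ needs at least
$c\,\tau^{-(2d-2)}\log(1/\tau)$ unknowns for the same problem.

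In the following test problems $d=2$ and $\hat\gamma=f=0$. The velocities are
divergence free with bounded travel times, so \eqref{coer} holds.

\subsection{Constant velocity}

Let $\bbeta$ be constant and parallel to none of the edge directions of $\bbT$.
Let $u$ take two different constant values on the two sides of a line that is
parallel to $\bbeta$ and crosses $\Omega$. Two neurons make the error
arbitrarily small \cite[Lemma~3.2]{CCL}. By Theorem~\ref{t:main}, the best
adaptive linear elements need of the order of $\tau^{-6}$ unknowns to reach
accuracy $\tau$.

The assumption on the direction cannot be dropped. In the test problem of
\cite{LZ} and \cite[section~5.1.1]{CCL}, $\Omega=(0,2)\times(0,1)$,
$\bbeta=(0,1)^T$, and $u=H(x_1-\pi/3)$. Let $\cT_0$ consist of two unit squares
cut along diagonals, which serve as refinement edges. Then \eqref{NA} fails. For
$\eps=2^{-k}$, let $s$ be the multiple of $\eps$ with $s\le\pi/3<s+\eps$. The
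ramp $v=w_1((x_1-s)/\eps)$ satisfies $\cE(v)^2\le C\eps$.
Lemma~\ref{l:mesh} with $\rho=\min\{1,\eps+\dist(x_1,[s,s+\eps])\}$ gives a mesh
with $O(1/\eps)$ triangles. Each triangle that meets the strip
$s\le x_1\le s+\eps$ lies in a dyadic square of side $\eps$, so
$v\in V(\cT,1)$. Linear elements thus achieve $O(N^{-1/2})$, although no edge
ever lies on the interface. What slows the method in Theorem~\ref{t:main} is the
direction of the edges.

\subsection{Rotating velocity}

The last test problem of \cite{CCL} has $\Omega=(0,1)^2$,
$\bbeta=(-x_2,x_1)^T$, and
\[
u=-1+2H(\varphi),\qquad\varphi=x_1^2+x_2^2-a^2,\qquad a=43/64 .
\]
Here $\varphi_\bbeta=0$ and the interface meets the boundary at right angles, so
\eqref{tang} holds. Remark~\ref{r:curved} gives \eqref{NA} for every $\cT_0$.
Theorem~\ref{t:main} and Lemma~\ref{l:net} now yield the following.

\begin{corollary}
For this problem and every initial mesh $\cT_0$ as in section~2, the number of
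unknowns needed for a graph-norm error of at most $\tau$ has the following
order as $\tau\to0$. The finite element orders are exact, and the last row is an
upper bound.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\upshape
\begin{tabular}{|l|c|c|c|c|}
\hline
Approximating set & $p=1$ & $p=2$ & $p=3$ & general $p$\\ \hline
Quasi-uniform meshes in $\bbT$ & $\tau^{-8}$ & $\tau^{-6}$ & $\tau^{-16/3}$
 & $\tau^{-4-4/p}$\\ \hline
Best meshes in $\bbT$ & $\tau^{-6}$ & $\tau^{-10/3}$ & $\tau^{-14/5}$
 & $\tau^{-2-4/(2p-1)}$\\ \hline
Best meshes in $\bbT$ and best degrees
 & \multicolumn{4}{c|}{$\tau^{-2}\log(1/\tau)$}\\ \hline
Three-layer ReLU networks & \multicolumn{4}{c|}{$O(\tau^{-2})$}\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\section{Discussions and Conclusions}

For a smooth interface and non-aligned bisection meshes, we determined the exact
orders of the conforming least-squares finite element method under uniform,
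$h$-, and $hp$-refinement. For the piecewise constant solutions of
Lemma~\ref{l:net}, this proves the advantage in the number of unknowns that was
observed in \cite{CCL}. It also limits what can be claimed for the three-layer
construction. On the rotating problem its cost $\tau^{-2}$ is the cube root of
the cost of adaptive linear elements, but it is only a logarithm below the cost
of $hp$-elements.

The loss is caused by the streamline derivative. In $L^2$ alone, linear
interpolation of a ramp of width $\eps$ on $O(\eps^{1-d})$ simplices gives the
order $N^{-1/(2d-2)}$. Theorem~\ref{t:hp} shows that, on non-aligned meshes, no
choice of degrees retains this $L^2$ order while converging in the graph norm.

The lower bounds apply to isotropic meshes and to functions in $V_\bbeta$. They
do not cover meshes fitted to the flow, anisotropic refinement, discontinuous
Galerkin methods, or the flux-based methods of \cite{LZ,Zh}. All integrals are
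taken exactly, and the cost of training a network is not counted. Finally, the
optimal meshes of section~4 are constructed from the solution. We do not know
whether marking by the local values of the functional attains the order
$N^{-r(p,d)}$.

\end{document}
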